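# FEATURE WIDTH AND THE ORDER OF ACCURACY OF LOCAL BASIS NEURAL FIELDS: SHARP RATES FOR VALUES AND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local Basis Neural Fields (LBNFs) blend $F$ channels of degree-$p$ polynomials with Gaussian weights and pass the result to a small $\tanh$ decoder. Their known guarantee is $O(h^{p+1-\nu})$ for derivatives of order $\nu$ at anchor spacing $h$. Its proof uses a single channel and a decoder that imitates the identity. We show that the same model converges faster on smooth targets, and we identify the rate. In dimension $d$, let $\Lambda(F)$ be the least $m$ with $\binom{m+d}{d}>F\binom{p+d}{d}$, so that $\Lambda(F)\asymp(p+1)F^{1/d}$. For $p\ge1$ and all large $F$, one hidden layer of $2(F-d)$ units attains $O(h^{\Lambda(F-d)-\nu})$ on arbitrary quasi-uniform anchors. Conversely, on regular grids no $\tanh$ decoder of fixed size exceeds order $\Lambda(F)$ with polynomially bounded parameters, even when every anchor contributes to every query. The width needed for a given high order is thus determined to within $d$ channels, and for $d\ge2$ the order is determined exactly for a density-one set of widths. Cubic features in three dimensions with $F=32$ have order exactly $14$, where the previous guarantee was $4$.

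## 1 INTRODUCTION

Hybrid neural fields store features at spatial locations and decode them with a shared network. In scientific use their derivatives matter as much as their values, so one would like to know how fast both converge under refinement. Anonymous (2027) introduced LBNFs with this question in mind. Their main theorem gives error $O(h^{p+1})$ for quasi-uniform anchors and Gaussian bandwidth proportional to $h$, and each derivative costs one power of $h$.

However, that theorem is the same for one channel as for a hundred, and it gains nothing from the decoder. It also has no converse. A converse does not follow from counting local parameters, because Gaussian weights have unbounded support and every coefficient of the model affects every query.

We show that the order is governed by the total number of coefficients at an anchor, $F\binom{p+d}{d}$. Theorem 1 keeps the anchors, weights and polynomial degree of the original theorem and converts width into order. Theorem 2 shows that this conversion is optimal up to $d$ channels. Its exponent depends neither on the number of neighbors nor on the size of the decoder, and it applies to almost every polynomial target of sufficiently high degree. When the decoder also receives the query coordinate, the two bounds coincide for every large $F$.

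## 2 Related Work

The closest result is Theorem 1 of Anonymous (2027), which adapts the Taylor argument for partition-of-unity (PoU) networks of Lee et al. (2021). Gaussians whose width is tied to the spacing are known to saturate in linear schemes (de Boor et al., 1994; Lanzara et al., 2007). Known routes to higher order change the model: they vary the widths (Hangelbroek & Ron, 2010), solve a least-squares problem at each query (De Marchi & Cappellazzo, 2024), or give each patch its own MLP (Kim et al., 2026). Zhang (2026) obtains a sharp tradeoff between latent dimension and decoder size, for growing ReLU networks and Hölder exponents at most one. To our knowledge, the order available from a fixed Gaussian encoder and a fixed-size nonlinear decoder has not been determined before.

Our construction combines three classical ideas: non-polynomial local spaces in a PoU (Melenk & Babuška, 1996), finite differences of an activation (Mhaskar, 1996), and the duality with interpolation at multiple points (Emsalem & Iarrobino, 1995). The last lets us apply the theorem of Alexander & Hirschowitz (2000). The lower bound is our main technical contribution. It uses near-critical values in the sense of Yomdin (1983), which we measure by a variant of the valley-line method of D'Acunto & Kurdyka (2006). The use of Khovanskii's bound for networks follows Karpinski & Macintyre (1997).

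## 3 Methods

We recall the model (Sec. 3.1), describe the decoder (Sec. 3.2), and state the upper and lower bounds (Sec. 3.3).

### 3.1 LBNF Setting

Let $\Omega\subset\mathbb R^d$ be bounded and convex with nonempty interior. Write $\mathbb P_k$ for the polynomials of total degree at most $k$, and $n_k=\dim\mathbb P_k=\binom{k+d}{d}$. The anchors $a_1,\dots,a_N\in\Omega$ have fill distance $h=\sup_{x\in\Omega}\min_i|x-a_i|\le1$. They are *quasi-uniform* if $h/\min_{i\ne j}|a_i-a_j|$ stays bounded as $h\to0$.

Fix $\kappa>0$, and let $\mathcal N_K(x)$ index the $K$ anchors nearest to $x$. An LBNF with summation aggregation is

$$\hat f_\Theta(x)=D_\theta\Big(\sum_{i\in\mathcal N_K(x)}w_i(x)\,\mathbf q_i(x)\Big),\qquad w_i=\frac{\psi_i}{\sum_{j\in\mathcal N_K(x)}\psi_j},\qquad \psi_i(x)=e^{-|x-a_i|^2/(2\kappa^2h^2)}.\tag{1}$$

Here $\mathbf q_i\in\mathbb P_p^F$, and $D_\theta$ is a $\tanh$ MLP with linear output. The vector $\Theta$ consists of $\theta$ and the coefficients of the $\mathbf q_i$. The case $K=N$ is *untruncated*. For $K<N$, Sobolev norms are taken piecewise over the regions where $\mathcal N_K$ is constant. We call a decoder *coordinate-fed* if it receives $x$ as an additional input.

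### 3.2 Decoder Design

Two integers describe what $r\ge1$ channels can do. The first is a dimension count:

$$\Lambda(r)=\min\{m:\ n_m>r\,n_p\}.$$

The second, $\alpha(r)$, is the largest $s$ for which there are points $y_1,\dots,y_r\in\mathbb R^d$ such that no nonzero polynomial of degree less than $s$ vanishes at all of them together with its derivatives of order at most $p$. Appendix A.1 shows that

$$(p+1)\lfloor r^{1/d}\rfloor\le\alpha(r)\le\Lambda(r),\qquad \alpha(d+1)\ge p+2,\qquad \alpha(r)=\Lambda(r)\ \text{ for } r\ge r_0(d,p).\tag{2}$$

If $p\ge1$, then $d$ channels can reproduce $x$ exactly. With $v\in\mathbb R^r$ denoting the remaining channels, we use the decoder

$$D_\eta(x,v)=\frac1{2\eta}\sum_{k=1}^r\Big[\tanh\big(\tfrac12y_k\cdot x-b+\eta v_k\big)-\tanh\big(\tfrac12y_k\cdot x-b-\eta v_k\big)\Big].\tag{3}$$

It has $2r$ hidden units. As $\eta\to0$ it tends to $\sum_kg_k(x)v_k$, where $g_k(x)=\operatorname{sech}^2(\frac12y_k\cdot x-b)$. This limit is linear in $v$, so it commutes with the blending in (1).

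### 3.3 Approximation Properties

**Lemma 1** (Local matching)**.** *Let $1\le s\le\alpha(r)$. One can choose $y_1,\dots,y_r$, $b$ and $C$ with the following property. For every $a\in\overline\Omega$ and all numbers $(c_\beta)_{|\beta|<s}$, there are $q_1,\dots,q_r\in\mathbb P_p$, with coefficients bounded by $C\max|c_\beta|$, such that $\partial^\beta\big(\sum_kg_kq_k\big)(a)=c_\beta$ for all $|\beta|<s$.*

*Proof sketch.* For large $b$, each $g_k$ is nearly a multiple of $e^{y_k\cdot x}$. For exponentials, the claim is dual to the definition of $\alpha(r)$. See Appendix A.2.

**Theorem 1** (Order gained from width)**.** *Let the anchors be quasi-uniform, and let $1\le K\le N$, $p\ge1$, $F=d+r$ and $1\le s\le\alpha(r)$. For $f\in C^{s-1}(\overline\Omega)$ put*

$$\omega_f(t)=t\|f\|_{C^{s-1}}+\max_{|\beta|=s-1}\ \sup_{|x-x'|\le t}|\partial^\beta f(x)-\partial^\beta f(x')|.$$

*There is an LBNF, whose decoder has one hidden layer of $2r$ units, such that*

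$$\|f-\hat f_\Theta\|_{W^{\nu,\infty}(\Omega)}\le C\,h^{s-1-\nu}\,\omega_f(h)\qquad\text{for all }0\le\nu<s.\tag{4}$$

*In particular, the error is $O(h^{s-\nu})$ for $f\in C^s(\overline\Omega)$. The constant $C$ is independent of $f$, $h$ and $K$, and $\|\Theta\|_\infty=O(h^{-s/2})$. For a coordinate-fed decoder, the same holds with $F=r$ and any $p\ge0$.*

*Proof sketch.* Each anchor stores the polynomials that Lemma 1 assigns to the derivatives of $f$ there. Up to a negligible error, the decoder then outputs a PoU blend of local approximants of order $s$. See Appendix A.3.

Taking $r=1$ recovers the rates of Anonymous (2027). Once $F\ge2d+1$ we may take $s=p+2$. Under their own hypothesis $f\in C^{p+1}$, the error is then $o(h^{p+1-\nu})$, and the derivatives of order $p+1$ converge too.

**Theorem 2** (Saturation for every fixed decoder architecture)**.** *Let $\Omega=[0,1]^d$ with anchors $\{0,\Delta,2\Delta,\dots,1\}^d$, so that $h=\sqrt d\,\Delta/2$. Let $p\ge0$, $F\ge1$ and $m=\Lambda(F)$. Fix any $\tanh$ MLP architecture, coordinate-fed or not, with $W$ parameters. Put $\mu=(W+1)(m+1)-1$, and draw $f$ uniformly from the unit ball of coefficients in $\mathbb P_\mu$. There are $C,h_0>0$ such that the following hold for $h\le h_0$ and $0\le\nu\le m$.*

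*(a) If $K=N$, $B\ge1/h$ and $\epsilon\ge1/B$, then*

$$\Pr\Big[\exists\,\Theta:\ \|\Theta\|_\infty\le B,\ \ \|f-\hat f_\Theta\|_{W^{\nu,\infty}}\le\epsilon h^{m-\nu}\Big]\le\epsilon\,\exp\big(C\sqrt{\log B}\,\log\log B\big).$$

*(b) If $K$ is fixed, with $C$ and $h_0$ allowed to depend on it, then for every $\epsilon>0$,*

$$\Pr\Big[\exists\,\Theta:\ \|f-\hat f_\Theta\|_{W^{\nu,\infty}}\le\epsilon h^{m-\nu}\Big]\le C\epsilon.$$

All parameters, including those of the decoder, may depend on $f$ and $h$. For $B=h^{-O(1)}$, the exponential factor in (a) is $h^{-o(1)}$.

*Proof sketch.* Along a lattice line with parameter $t$, the blended coefficient vector is a rational function of $e^t$. A perturbation that leaves this vector unchanged at $t_0$ is divisible by $e^t-e^{t_0}$. For most $t_0$, this prevents the resulting first-order change in the output from being close to a nonzero polynomial in $t$, whatever the decoder. We use finitely many lines through one such point. The $Fn_p$ blended coefficients at that point then control, to first order, all $n_m>Fn_p$ derivatives of the target there. A quantitative Sard estimate shows that few targets allow this. See Appendix A.4.

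Let $\operatorname{ord}(F)$ be the supremum of all $s$ for which some decoder architecture approximates every $f\in C^\infty([0,1]^d)$ with uniform error $O(h^s)$ on these grids, with $K=N$ and $\|\Theta\|_\infty\le h^{-O(1)}$.

**Corollary 1** (Order as a function of width)**.** *For $p\ge1$ and $F>d$,*

$$\alpha(F-d)\le\operatorname{ord}(F)\le\Lambda(F).$$

*Moreover:*

1. *For every large integer $s$, the least width with $\operatorname{ord}(F)\ge s$ lies between $\lceil n_{s-1}/n_p\rceil$ and $\lceil n_{s-1}/n_p\rceil+d$.*
2. *$\operatorname{ord}(F)\sim(d!\,n_pF)^{1/d}$ as $F\to\infty$, and $\operatorname{ord}(F)=\Lambda(F)$ for all but $O(X^{1/d})$ widths $F\le X$.*
3. *With coordinate-fed decoders and any $p\ge0$, the order equals $\Lambda(F)$ for every $F\ge r_0(d,p)$.*

*The same statements hold for each fixed $K$, with no bound on the parameters.*

*Proof sketch.* Combine the two theorems with (2). See Appendix A.5.

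## 4 Worked Example

The volumetric experiments of Anonymous (2027) use $d=p=3$. For these values, $\alpha(r)=\Lambda(r)$ whenever $\Lambda(r)\ge10$ (Appendix A.1). Corollary 1 gives the following exact orders for model (1). The first row combines Theorem 2 with the original theorem.

| Width $F$ | Previous guarantee | Exact order | Hidden units in (3) |
|---|---|---|---|
| 1 | 4 | **4** | – |
| 14 | 4 | **10** | 22 |
| 18 | 4 | **11** | 30 |
| 32 | 4 | **14** | 58 |

For the last row, $n_3=20$ and $n_{13}=560\le29\cdot20<32\cdot20<680=n_{14}$, so $\Lambda(29)=\Lambda(32)=14$.

## 5 Discussion and Conclusion

Width and degree are interchangeable in an LBNF. Order $s$ costs $\binom{s-1+d}{d}+O_{d,p}(1)$ coefficients per anchor, however they are divided into channels. Neither more neighbors nor a larger fixed decoder lowers this cost.

For the standard decoder, a gap of $d$ channels remains between our bounds, and the upper bound needs $p\ge1$. The lower bound concerns regular grids, a common bandwidth and summation aggregation, and for $K=N$ it needs a bound on the parameters. It shows that the guarantee for quasi-uniform anchors cannot be raised beyond $\Lambda(F)$, but it does not cover learned anchors or covariances. All results concern asymptotic approximation capacity. We do not track the growth of the constants with $F$ or analyze training.

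## A Proofs of Approximation Results

### A.1 Notation and Auxiliary Results

Constants $C,c>0$ may change between occurrences. They never depend on $h$, $f$, $\Theta$, $B$ or $\epsilon$. Vector norms are Euclidean and matrix norms are operator norms, unless marked otherwise.

**Interpolation bounds.** We verify (2).

The vanishing conditions in the definition of $\alpha(r)$ are $rn_p$ linear equations. Hence $\alpha(r)\le\Lambda(r)$. Clearly $\alpha$ is nondecreasing.

The multiplicities of a nonzero polynomial of degree $k$ on a tensor grid of $l^d$ points sum to at most $kl^{d-1}$ (Dvir et al., 2013). Hence $\alpha(l^d)\ge(p+1)l$.

For $r=d+1$, take the vertices of a simplex, and write a nonzero polynomial of degree $k$ as a form of degree $k$ in barycentric coordinates. Multiplicity $p+1$ at every vertex forces every exponent in every monomial to be at most $k-p-1$. Thus $k\le(d+1)(k-p-1)$, which gives $k\ge p+2$.

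Theorem 1.1 of Alexander & Hirschowitz (2000), applied to projective space, gives $k_0(d,p)$ with the following property. For $k\ge k_0$ and any number of generic points, the map sending a polynomial in $\mathbb P_k$ to its derivatives of order at most $p$ at those points has maximal rank. Real points are Zariski dense, so the points can be chosen in $\mathbb R^d$. If $k=\Lambda(r)-1\ge k_0$, then $n_k\le rn_p$, so the map is injective and $\alpha(r)=\Lambda(r)$. For $d=p=3$ one may take $k_0=9$ (Ballico & Brambilla, 2009; Dumnicki, 2008). This value is used only in the numerical examples.

**Gaussian moment bound.** For quasi-uniform anchors, any multi-index $\gamma$ and any $\lambda\ge0$,

$$\sum_{i\in\mathcal N_K(x)}|\partial^\gamma w_i(x)|\,|x-a_i|^\lambda\le Ch^{\lambda-|\gamma|}\tag{5}$$

wherever $\mathcal N_K$ is locally constant. Anonymous (2027) prove this for $K=N$, and their argument covers every $K$. Indeed, $|\partial^\gamma\psi_i(x)|\le Ch^{-|\gamma|}e^{-|x-a_i|^2/(4\kappa^2h^2)}$, and a ball of radius $lh$, $l\ge1$, contains at most $Cl^d$ anchors. Summing over shells gives (5) with $\psi_i$ in place of $w_i$. The nearest anchor contributes at least $e^{-1/(2\kappa^2)}$ to the denominator of $w_i$, so the quotient rule gives (5).

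**Division bound.** The next lemma is the source of the independence from $K$ in Theorem 2.

**Lemma 2.** *Let $\mu\ge0$, $n\ge2$ and $H\ge1$ be integers. Put $L=(\mu+1)n$, let $0<\delta\le1/(n(H+L))$, and put $\zeta=e^\delta$. Index $\mathbb R^L$ by $k=0,\dots,L-1$. Let $\Pi$ be the orthogonal projection whose kernel consists of the polynomial sequences of degree at most $\mu$. There is $\Gamma=\delta^{-C(\mu)n}$ such that, for every subspace $\mathcal V\subset\mathbb R^L$ of dimension less than $n$, all but at most $n-1$ indices $i\in\{-H,\dots,-1\}$ satisfy*

$$|y|\le\Gamma\,|\Pi y|\quad\text{whenever } y_k=(\zeta^k-\zeta^i)g_k \text{ with } g\in\mathcal V.\tag{6}$$

*Proof.* Constants in this proof depend only on $\mu$. Note that $2\le n\le L\le1/\delta$.

Suppose (6) fails, with $\Gamma\ge2$, on a set $\mathcal I$ of $n$ indices. For each $i\in\mathcal I$ choose a counterexample $y^i$, built from $g^i\in\mathcal V$, with $|y^i|=1$. The polynomial sequence $T_i=y^i-\Pi y^i$ is within $1/\Gamma$ of $y^i$, so $|T_i|\ge1/2$.

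The $n$ vectors $g^i$ are linearly dependent. Write $\sum_ic_ig^i=0$ with $\max|c_i|=c_{i_0}=1$. Set

$$\chi_i(z)=\prod_{i'\in\mathcal I\setminus\{i\}}(z-\zeta^{i'}),\qquad \mathcal Q(k,z)=\sum_{i\in\mathcal I}c_iT_i(k)\chi_i(z).$$

Multiplying the dependence by $\prod_{i\in\mathcal I}(\zeta^k-\zeta^i)$ gives $\sum_ic_iy^i_k\chi_i(\zeta^k)=0$. Therefore

$$|\mathcal Q(k,\zeta^k)|\le n3^n/\Gamma\qquad(0\le k<L).\tag{7}$$

We next bound the coefficients of $\mathcal Q$. The numbers $\lambda_l=\zeta^l$, $0\le l<n$, lie in $[1,e]$ and are $\delta$-separated. Expand

$$\mathcal Q(k,z)=\sum_{l<n}\sum_{j\le\mu}A_{lj}\binom kj\lambda_l^{-j}z^l.$$

For every polynomial $\pi(w)=\sum_{k<L}\pi_kw^k$ we have

$$\sum_{k<L}\pi_k\,\mathcal Q(k,\zeta^k)=\sum_{l,j}A_{lj}\,\frac{\pi^{(j)}(\lambda_l)}{j!}.\tag{8}$$

Fix $(l,j)$ and let $\varphi(w)=\prod_{l'\ne l}(w-\lambda_{l'})^{\mu+1}$. Take $\pi=(w-\lambda_l)^j\varphi\tilde\varphi$, where $\tilde\varphi$ is the Taylor polynomial of $1/\varphi$ at $\lambda_l$ of degree $\mu-j$. Then $\deg\pi<L$, and the right side of (8) equals $A_{lj}$.

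By Cauchy's estimate on $|w-\lambda_l|=\delta/2$, the Taylor coefficients in $\tilde\varphi$ are at most $(2/\delta)^L$. The $\ell^1$ norm of coefficients is submultiplicative, and it is at most $4$ for each factor $w-\lambda_{l'}$. Hence $\sum_k|\pi_k|\le(\mu+1)(8/\delta)^L$. Now (7) and (8) give $|A_{lj}|\le\delta^{-Cn}/\Gamma$.

Since $\zeta^{i_0}<1$, it follows that $|\mathcal Q(k,\zeta^{i_0})|\le\delta^{-Cn}/\Gamma$ for $0\le k<L$. On the other hand, $\mathcal Q(k,\zeta^{i_0})=T_{i_0}(k)\chi_{i_0}(\zeta^{i_0})$. For some $k$ this has modulus at least $(\delta/e)^{n-1}/(2\sqrt L)$. The two bounds are incompatible when $C(\mu)$ is large. □

**Near-critical values.** We need a Sard estimate with explicit dependence on the number of variables.

Analytic functions $\phi_1,\dots,\phi_q$ on $\mathbb R^V$ form a *Pfaffian chain* of degree $k$ if each first partial derivative of $\phi_i$ is a polynomial of degree at most $k$ in $(z,\phi_1,\dots,\phi_i)$. Khovanskii (1991) proved that a system of $V$ equations of degree at most $k$ in $(z,\phi_1,\dots,\phi_q)$ has a number of nondegenerate solutions bounded in terms of $V$, $q$ and $k$ alone.

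**Lemma 3.** *Let $g:\mathbb R^V\to\mathbb R^n$ be a polynomial map of degree at most $k$, where $k\ge1$. Split its variables as $z=(u,\xi,e)$ with $\dim u<n$. For $\gamma>0$ let*

$$\Sigma=\{g(z):\ \partial_\xi g(z)=0,\ \ |e|\le1,\ \ \|\partial_eg(z)\|_{\mathrm F}\le\gamma\}\cap[-1,1]^n.$$

*Then $\operatorname{vol}\Sigma\le C(n)\,V(2k)^{V+n}\gamma$. If instead $g$ is polynomial of degree at most $k$ in $z$ and a Pfaffian chain of length $q$ and degree $k$, then $\operatorname{vol}\Sigma\le C(n,V,q,k)\,\gamma$.*

*Proof.* By monotone convergence, it suffices to treat points with $|u|,|\xi|\le T$, with a bound independent of $T$. Rescaling $u$ and $\xi$ preserves all hypotheses, so take $T=1$. Write $y=(\xi,e)$ and

$$\Psi(z)=\gamma^{-2}\|\partial_yg(z)\|_{\mathrm F}^2+|z|^2.$$

By Sard's theorem, the map $(z,\lambda)\mapsto\nabla\Psi(z)-Dg(z)^\top\lambda$ from $\mathbb R^{V+n}$ to $\mathbb R^V$ has a regular value $w$ with $|w|\le1$. Its preimage $\mathcal M$ is a smooth $n$-manifold.

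Almost every $c\in\Sigma$ is a regular value of $g$. For such $c$, the coercive function $\Psi(z)-w\cdot z$ attains a minimum on $g^{-1}(c)$. The minimum is at most $6$, by the definition of $\Sigma$. So a minimizer satisfies $|z|\le3$ and $\|\partial_yg\|_{\mathrm F}\le3\gamma$, and together with its Lagrange multiplier it lies in $\mathcal M$. Let $\mathcal M'\subset\mathcal M$ be the set where these two inequalities hold and $g\in[-1,1]^n$. The area formula gives

$$\operatorname{vol}\Sigma\le\int_{\mathcal M'}|dg_1\wedge\dots\wedge dg_n|.$$

Since $\dim u<n$, at each point there is $\beta\in\mathbb R^n$ with $\|\beta\|_\infty=1$ and $\beta^\top\partial_ug=0$. On $\mathcal M'$, the form $\sum_j\beta_j\,dg_j$ is then a combination of the $dy_l$ with coefficients at most $3\sqrt n\,\gamma$. Substituting it for a factor $dg_i$ with $|\beta_i|=1$ yields

$$|dg_1\wedge\dots\wedge dg_n|\le3\sqrt n\,\gamma\sum_{i,l}\Big|dy_l\wedge\bigwedge_{j\ne i}dg_j\Big|.$$

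The map $(y_l,(g_j)_{j\ne i})$ sends $\mathcal M'$ into a box of volume $6\cdot2^{n-1}$. The points of a fiber at which its differential on $\mathcal M$ is invertible are nondegenerate solutions of $V+n$ equations in $(z,\lambda)$, each of degree at most $2k$. By Bézout's theorem there are at most $(2k)^{V+n}$ of them. Applying the area formula to each term proves the first claim. Khovanskii's bound in place of Bézout's proves the second. □

### A.2 Proof of Lemma 1

*Proof.* Choose $y_1,\dots,y_r$ as in the definition of $\alpha(r)$. First replace $g_k$ by $e^{y_k\cdot x}$, and consider the linear map from $(q_k)\in\mathbb P_p^r$ to the derivatives of order less than $s$ of $\sum_ke^{y_k\cdot x}q_k$ at $a$.

A linear functional on these derivatives has the form $u\mapsto(P(\partial)u)(a)$ with $\deg P<s$. It satisfies

$$P(\partial)\big[(x-a)^\gamma e^{y\cdot(x-a)}\big]\Big|_{x=a}=\partial^\gamma P(y).$$

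If the functional annihilates the range, then $\partial^\gamma P(y_k)=0$ for all $k$ and all $|\gamma|\le p$, so $P=0$. The map is therefore onto. By compactness, its right inverses can be bounded uniformly in $a\in\overline\Omega$.

Finally,

$$\tfrac14e^{2b}g_k(x)=e^{y_k\cdot x}\big(1+e^{y_k\cdot x-2b}\big)^{-2}\longrightarrow e^{y_k\cdot x}\quad\text{in }C^s(\overline\Omega)\text{ as }b\to\infty.$$

Uniform surjectivity therefore persists for one sufficiently large $b$, which we fix. □

### A.3 Proof of Theorem 1

*Proof.* By rescaling the output layer, assume $\|f\|_{C^{s-1}}=1$. Lemma 1 gives $q_{ik}\in\mathbb P_p$ with bounded coefficients such that $f_i=\sum_kg_kq_{ik}$ matches all derivatives of $f$ of order less than $s$ at $a_i$. Store $\mathbf q_i(x)=(x,q_{i1}(x),\dots,q_{ir}(x))$. The weights sum to one, so the encoder outputs $(x,v(x))$ with $v_k=\sum_iw_iq_{ik}$. For a coordinate-fed decoder, omit the first $d$ channels. In both cases,

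$$f-\sum_kg_kv_k=\sum_iw_i\,(f-f_i).$$

The $f_i$ are uniformly bounded in $C^s(\overline\Omega)$. Convexity gives $\omega_f(t)\le(1+t/h)\,\omega_f(h)$. Taylor's theorem then yields, for $|\beta|<s$,

$$|\partial^\beta(f-f_i)(x)|\le C|x-a_i|^{s-1-|\beta|}\big(1+|x-a_i|/h\big)\,\omega_f(h).$$

By the Leibniz rule and (5),

$$\Big\|f-\sum_kg_kv_k\Big\|_{W^{\nu,\infty}}\le Ch^{s-1-\nu}\omega_f(h).$$

For the decoder (3), Taylor's formula gives $D_\eta(x,v)=\sum_kg_k(x)v_k+\eta^2\mathcal R_\eta(x,v)$, where

$$\mathcal R_\eta(x,v)=\sum_k\frac{v_k^3}{4}\int_{-1}^1(1-|t|)^2\tanh'''\big(\tfrac12y_k\cdot x-b+t\eta v_k\big)\,dt.$$

Each derivative of $\mathcal R_\eta$ is bounded on bounded sets, uniformly in $\eta\le1$. By (5), $|\partial^\beta v|\le Ch^{-|\beta|}$. The chain rule therefore bounds $\mathcal R_\eta(x,v(x))$ in $W^{\nu,\infty}$ by $Ch^{-\nu}$.

Take $\eta=h^{s/2}$. The decoder error is at most $Ch^{s-\nu}\le Ch^{s-1-\nu}\omega_f(h)$, which proves (4). The output weights are $\pm1/(2\eta)$, and all other parameters are bounded. □

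### A.4 Proof of Theorem 2

*Proof.* It suffices to treat coordinate-fed decoders. Put $M=Fn_p$ and $J=W+1$. Since $n_m\ge M+1$,

$$W+JM<Jn_m.\tag{9}$$

Let $\mathbf b_i\in\mathbb R^M$ list the coefficients of $\mathbf q_i$ in the monomials $x^\beta$. The encoder output is $X(x)\sum_iw_i(x)\mathbf b_i$, where $X(x)$ is a fixed matrix of monomials.

Suppose that $f$ and $\Theta$ satisfy the conditions of the event in (a) or (b). We show that the derivatives of $f$ at $J$ points form a near-critical value of one map from a short list, and that the list does not depend on $f$ or $\Theta$.

**Step 1: Localization.** Fix distinct interior points $x_1^*,\dots,x_J^*$, called sites. Let $\bar a_j$ be an anchor nearest to $x_j^*$, and put $\tau=\kappa^2d/4$. At $x=\bar a_j+\tau\Delta t$, the Gaussian of the anchor $\bar a_j+\Delta l$, $l\in\mathbb Z^d$, equals $e^{-|l|^2/(2\tau)+l\cdot t}$ times a factor independent of $l$. Write $\mathbf b_{j,l}$ for the coefficient vector of this anchor.

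We choose a ball $Q$ independent of $h$, an integer $R\ge2$, nonempty sets $I_j\subset\mathbb Z^d\cap[-R,R]^d$, and functions $G_x$. They will satisfy, for $t\in Q$,

$$|\hat f_\Theta(x)-G_x(\theta,U(x))|\le\epsilon h^m,\qquad U(x)=\frac{\sum_{l\in I_j}e^{-|l|^2/(2\tau)+l\cdot t}\,\mathbf b_{j,l}}{\sum_{l\in I_j}e^{-|l|^2/(2\tau)+l\cdot t}}.\tag{10}$$

*Case (b).* Take a ball $Q$ on which the $K$ points of $\mathbb Z^d$ nearest to $\tau t$ form a fixed set. Let every $I_j$ be this set, and let $R$ be a constant bounding it. Put $G_x(\theta,U)=D_\theta(x,X(x)U)$. For small $h$, the error in (10) is zero.

*Case (a).* Let $Q$ be the unit ball and $R=\lceil C_1\sqrt{\log B}\rceil$. Let $I_j$ index the anchors with $\|l\|_\infty\le R$. The discarded weights total at most $Ce^{-R^2/(4\tau)}$. The vectors $\mathbf b_i$ have norm at most $CB$, and the decoder is $B^C$-Lipschitz. For large $C_1$, discarding these anchors and renormalizing changes the output by at most $\frac12B^{-m-1}$.

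Next let $T=C_2\log B$. Since $\tanh$ is bounded on the strip $|\operatorname{Im}z|\le\pi/4$, Bernstein's theorem gives a polynomial of degree at most $CT^2$ within $e^{-T}$ of $\tanh$ on $[-T,T]$. Replace the activation by this polynomial on $[-T,T]$, by $1$ above $T$, and by $-1$ below $-T$. The activation changes by at most $2e^{-T}$ everywhere. By induction over the layers, the output changes by at most $B^Ce^{-T}$, which is at most $\frac12B^{-m-1}$ for large $C_2$.

When the modified decoder is evaluated at $(x,X(x)U(x))$, each hidden unit uses one of three branches. Fixing these branches defines a polynomial $G_x(\theta,U)$ of degree at most $R^C$. For each $x$, it belongs to a list of at most $3^W$ polynomials that does not depend on $\Theta$. Since $B^{-m-1}\le\epsilon h^m$, (10) holds.

**Step 2: Sampling along lattice lines.** Set

$$\mathcal D=\{1\}\times\{0,\dots,m\}^{d-1},\quad A=2dmR,\quad n=MA+1,\quad L=(\mu+1)n,\quad H=(m+1)^{2d}n.$$

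Let $t^*$ be the center of $Q$, and take $\delta=c/R^2$ and $\zeta=e^\delta$. For small $c$, Lemma 2 applies with $\Gamma\le e^{CR\log R}$, and $t^*+\delta\mathbf k\in Q$ whenever $\|\mathbf k\|_\infty\le(m+1)(H+L)$. At each site, identify $\mathbf k\in\mathbb Z^d$ with the point whose local coordinate is $t^*+\delta\mathbf k$.

The *candidates* are the points of $\{-H,\dots,-1\}^d$. A *line* is a set $\mathbf c+\mathbb Zv$, with $\mathbf c$ a candidate and $v\in\mathcal D$. Denote by $x_k$ the point of a line whose first coordinate is $k$. Its *samples* are $x_0,\dots,x_{L-1}$. They depend only on the line, and all samples and candidates have local coordinates in $Q$.

Since $|l\cdot v|\le A/2$ for $l\in I_j$, (10) gives, along each line,

$$U(x_k)=\mathbf P(\zeta^k)/Z(\zeta^k).$$

Here $\mathbf P$ is an $\mathbb R^M$-valued polynomial and $Z$ is a scalar polynomial, both of degree at most $A$. Moreover, $Z$ is positive on $(0,\infty)$ and independent of $\Theta$.

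If $x_i$ is a candidate on the line and $u=U(x_i)$, then $\mathbf P-uZ$ vanishes at $\zeta^i$. Hence

$$U(x_k)=u+(\zeta^k-\zeta^i)\,\frac{\xi(\zeta^k)}{Z(\zeta^k)}\tag{11}$$

for some $\mathbb R^M$-valued polynomial $\xi$ of degree less than $A$.

**Step 3: Choice of centers.** For each line define

$$\rho_k=\frac{\nabla_UG_{x_k}(\theta,U(x_k))}{Z(\zeta^k)},\qquad \mathcal V=\Big\{\big(\rho_k\cdot\dot\xi(\zeta^k)\big)_{0\le k<L}:\ \deg\dot\xi<A\Big\}.$$

The space $\mathcal V$ has dimension at most $MA<n$, and it is the same for all candidates on the line. By Lemma 2, fewer than $n$ of these candidates violate (6).

In each direction there are at most $((m+1)H)^{d-1}$ lines. So fewer than $(m+1)^{2d-2}H^{d-1}n\le H^d$ candidates violate (6) in some direction. At each site $j$ we can therefore choose a candidate $c_j$, the *center*, that satisfies (6) on all $|\mathcal D|$ lines through it. From now on we keep only these lines.

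Now regard $\theta$, $u=(u_1,\dots,u_J)$, and the polynomials $\xi$, one for each line, as independent variables. Let $Y(\theta,u,\xi)$ list, over all retained lines and all $0\le k<L$, the values of $G_{x_k}(\theta,\cdot)$ at the right side of (11), with $u_j$ used at site $j$. Let $\Pi$ act line by line.

At the actual parameter values, the derivative of $Y$ on one line in a direction $\dot\xi$ has entries $(\zeta^k-\zeta^i)\rho_k\cdot\dot\xi(\zeta^k)$. Thus

$$|y|\le\Gamma|\Pi y|\qquad\text{for all }y\in\operatorname{range}\partial_\xi Y.\tag{12}$$

**Step 4: The derivatives of $f$ form a near-critical value.** Let $\mathcal Jf\in\mathbb R^{Jn_m}$ list the derivatives of $f$ of order at most $m$ at the centers.

There is a linear map $\Phi$, acting site by site, that recovers these derivatives from the samples of any polynomial in $\mathbb P_\mu$, with

$$\|\Phi\|\le R^Ch^{-m}.$$

Indeed, interpolation at $k=0,\dots,\mu$ on a line gives $(\tau\Delta\delta)^l(v\cdot\nabla)^l$ of the polynomial at the center, for each $l\le m$, with coefficients $O(H^\mu)$. The directional derivative is a polynomial of degree at most $m$ in $(v_2,\dots,v_d)$, and its coefficients are nonzero multiples of the partial derivatives of order $l$. Its values on $\mathcal D$ determine these coefficients.

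By (12), the rule $S\Pi y=\Phi y$ defines a linear map on $\Pi(\operatorname{range}\partial_\xi Y)$. Extend it by zero on the orthogonal complement. Then

$$(\Phi-S\Pi)\,\partial_\xi Y=0,\qquad\|S\|\le\Gamma\|\Phi\|.\tag{13}$$

In both cases $\hat f_\Theta$ is smooth on $\bar a_j+\tau\Delta Q$. Let $\pi_j$ be the Taylor polynomial of $f-\hat f_\Theta$ at $c_j$ of degree $\nu-1$, with $\pi_j=0$ if $\nu=0$. The assumed error bound gives $|f-\pi_j-\hat f_\Theta|\le C\epsilon h^m$ on this ball. It also bounds the derivatives of $\pi_j$ at $c_j$ by $\epsilon$.

Let $Y^*$ list the samples of $f-\pi_j$ at site $j$, for all $j$. Each $f-\pi_j$ lies in $\mathbb P_\mu$. Together with (10), this gives

$$\Pi Y^*=0,\qquad Y^*=Y+\epsilon h^me_1,\qquad\mathcal Jf=\Phi Y^*+\epsilon e_2,\qquad|(e_1,e_2)|\le R^C.$$

Treat $S$, $e_1$ and $e_2$ as variables too, and define

$$g(\theta,u;\ \xi,S;\ e_1,e_2)=(\Phi-S\Pi)\big(Y(\theta,u,\xi)+\epsilon h^me_1\big)+\epsilon e_2.$$

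At the point just constructed:

- $g=\mathcal Jf$;
- $\partial_\xi g=0$, by (13);
- $\partial_Sg=0$, because $\Pi Y^*=0$;
- after rescaling $(e_1,e_2)$ into the unit ball, the derivative in these variables has Frobenius norm at most $\gamma=\epsilon R^C\Gamma$.

The remaining variables $(\theta,u)$ number $W+JM$, which is less than $Jn_m$ by (9). Also $|\mathcal Jf|\le C$. So, after dividing $g$ and $\mathcal Jf$ by a constant, $\mathcal Jf$ lies in the set $\Sigma$ of Lemma 3.

**Step 5: Counting.** Given $h$, $B$ and $\epsilon$, the maps $g$ and $\mathcal J$ are determined by the centers and, in case (a), by the branches at the retained samples. There are at most $H^{dJ}3^{WJ|\mathcal D|L}\le e^{CR}$ possibilities.

For each of them, $\mathcal J:\mathbb P_\mu\to\mathbb R^{Jn_m}$ is onto. To prescribe derivatives at $c_j$ alone, multiply $\mathbb P_m$ by $\prod_{j'\ne j}\ell_{j'}^{m+1}$, where $\ell_{j'}$ is affine and vanishes at $c_{j'}$ but not at $c_j$. The resulting degree is at most $\mu$. The same argument applies at the fixed sites, and the centers lie within $Ch$ of those. Surjectivity is therefore uniform for small $h$. Hence, for each fixed choice of centers, the random vector $\mathcal Jf$ has density at most $C$.

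In case (a), $g$ is a polynomial of degree at most $R^C$. It has at most $CR$ variables, since $S$ has only $Jn_m$ rows. Lemma 3 and a union bound show that the probability is at most

$$e^{CR}\cdot CR\,(2R^C)^{CR}\cdot\epsilon R^C\Gamma\le\epsilon\,e^{CR\log R}.$$

Since $R\le C\sqrt{\log B}$, this proves (a).

In case (b), $R$ and $\Gamma$ are constants. The outputs of the hidden units at the retained samples, ordered by layer, form a Pfaffian chain of bounded length and degree. The map $g$ is a polynomial of bounded degree in this chain and the variables. The second part of Lemma 3 gives probability at most $C\epsilon$. □

### A.5 Proof of Corollary 1

*Proof.* Theorem 1 gives $\operatorname{ord}(F)\ge\alpha(F-d)$. For coordinate-fed decoders it gives order at least $\alpha(F)$.

Suppose some architecture has order greater than $m=\Lambda(F)$. For an integer $k\ge1$, let $E_k$ be the set of $f$ in the unit ball of $\mathbb P_\mu$ such that, on every grid with $h\le1/k$, some $\Theta$ with $\|\Theta\|_\infty\le h^{-k}$ has uniform error at most $h^{m+1/k}$. By assumption, the sets $E_k$ cover the ball.

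Apply Theorem 2(a) with $B=h^{-k}$ and $\epsilon=h^{1/k}$, and let $h\to0$. Each $E_k$ is null, which is a contradiction. For fixed $K$, use Theorem 2(b) in the same way, without the parameter bound.

By (2), $\alpha(r)=\Lambda(r)$ for $r\ge r_0$, which gives item 3. Item 1 follows because $\Lambda(r)\ge s$ exactly when $rn_p\ge n_{s-1}$. For item 2, $n_m\sim m^d/d!$ gives $\Lambda(F)\sim(d!\,n_pF)^{1/d}$. Finally, $\Lambda$ has at most $\Lambda(X)$ jumps up to $X$, and each jump causes $\Lambda(F-d)\ne\Lambda(F)$ for at most $d$ widths. □
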